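\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sgn}{sgn}

\title{One Channel Is Enough: Allen-Cahn Message Passing\\
Is as Powerful as the Weisfeiler-Leman Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allen-Cahn message passing (ACMP) propagates node features by attractive,
repulsive and double-well forces. It was designed to keep the Dirichlet energy
away from zero, but positive energy does not tell us which nodes remain
distinguishable. We determine this exactly. With degrees among the input
features, one channel of ACMP separates precisely the nodes that the
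Weisfeiler-Leman test separates, on all graphs at once. No message passing
network can do more, and linear diffusion does much less. This follows from a
general theorem: for every polynomial reaction of degree at least two, every
coupling matrix and almost every encoding of the input labels, the trajectories
of different colour classes are linearly independent. The proof continues the
flow around its blow-up points in complex time. For the Euler solver with any
step size, we show that $O(\Delta r)$ identical layers reproduce $r$ rounds of
the test on graphs of maximum degree $\Delta$. Finally, with arbitrarily weak
channel mixing, the clusters formed at infinite depth can be made to coincide
with the colour classes.
\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) learn from graph-structured data by repeatedly
combining the feature of each node with those of its neighbours. A successful
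way to design this step is to borrow it from a physical process and run it with
an ODE solver. Graph neural diffusion \citep{grand} uses the heat equation. The
\emph{Allen-Cahn message passing} (ACMP) of \citet{acmp} treats nodes as
particles which attract or repel each other inside a double-well potential, and
\citet{gread} consider further reaction terms. The aim of these additions is to
avoid oversmoothing, in which a deep network loses the ability to tell nodes
apart.

The analysis of \citet{acmp} measures this ability by the Dirichlet energy. It
starts from two groups of nodes that are already far apart, with attraction
between all pairs inside a group, and aims to show that the groups stay apart.
For node classification one needs to know which differences the dynamics can
\emph{discover}. The ceiling is known: message passing cannot separate nodes
which receive the same colour in the Weisfeiler-Leman (WL) test
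\citep{xu,morris}. There is good reason to expect ACMP to fall short of it. A
channel of ACMP has two trainable coefficients, shared by all layers, and its
only nonlinearity is the fixed cubic $x-x^3$. Known constructions of width one
use non-polynomial activations \citep{amir,bravo}, and polynomial networks of
fixed size and depth fail already at two rounds of the test \citep{khalife}.

We prove that ACMP nevertheless reaches the ceiling, in three settings.
1) \emph{Continuous depth.} One channel is as powerful as the WL test at almost
every depth (Theorem~\ref{thm:flow} and Proposition~\ref{prop:one}). The
underlying theorem holds for every nonlinear polynomial reaction and every
pattern of attraction and repulsion. Only the input values have to be generic.
2) \emph{Discrete layers.} For every step size, the Euler solver reproduces one
WL round in a number of layers linear in the maximum degree, whatever the size
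of the graph. It never merges two nodes it has separated
(Theorem~\ref{thm:euler}).
3) \emph{Infinite depth.} With the channel mixer proposed by \citet{acmp},
different colour classes can be sent to different wells and kept there for all
time (Theorem~\ref{thm:limit}). This gives clusters and a positive Dirichlet
energy without assuming that the forces encode the classes.

These are results on expressive power in exact arithmetic. The first two give
no lower bound on the distance between separated features. The third gives a
distance of order one, with parameters that depend on the graph.

\section{Background}

\paragraph{Graph neural diffusion and reaction}
Let $\mathcal V=\{1,\dots,N\}$ be the nodes of a graph, and $\mathcal N_i$ the
neighbours of $i$. We call the input feature of $i$ its \emph{label}
$\ell(i)\in\Sigma$. In each channel an encoder assigns a number $a_\sigma$ to
each label $\sigma$, and the features evolve by
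\begin{equation}\label{eq:flow}
 \dot x_i=f(x_i)+\sum_{j\in\mathcal V}M_{ij}x_j,\qquad x_i(0)=a_{\ell(i)}.
\end{equation}
Here $M$ is a real coupling matrix and $f$ is a real polynomial. Linear
diffusion has $f=0$. The Fisher, Allen-Cahn and Zeldovich reactions used by
\citet{gread} are multiples of $x-x^2$, $x-x^3$ and $x^2-x^3$.

\paragraph{Colour refinement}
Let $\Pi_0$ be the partition of $\mathcal V$ by labels, and let $\one_C$ be the
indicator vector of a set $C$. Two nodes $i,j$ lie in the same cell of
$\Pi_{r+1}$ if they lie in the same cell of $\Pi_r$ and
\[
 (M\one_C)_i=(M\one_C)_j\qquad\text{for every cell }C\in\Pi_r .
\]
The sequence stabilises at a partition $\Pi$, whose cells are the \emph{colour
classes}. For the adjacency matrix this procedure is the WL test. A partition is
\emph{equitable} if $M\one_C$ is constant on $B$ for all cells $B,C$. The
partition $\Pi$ is equitable. By induction on $r$, every equitable partition
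that refines $\Pi_0$ also refines $\Pi$.

We write $p$ for the number of colour classes and $\mathcal S_\Pi$ for the
$p$-dimensional space of vectors that are constant on each of them. The vector
field in \eqref{eq:flow} maps $\mathcal S_\Pi$ into itself. Hence all nodes of a
class $B$ share one trajectory $x_B(t)$.

\section{Motivations}

\subsection{Energy and distinguishability}
A lower bound on the Dirichlet energy says that some neighbours have different
features. It leaves open that most colour classes have been merged, and no
classifier placed after the propagation can undo this. Section~\ref{sec:ex}
gives graphs on which linear dynamics, attractive or repulsive, never gets
beyond the first WL round. So the question is whether the double-well force,
which was introduced to keep the features bounded, also adds expressive power.

\subsection{Large features}
A node sees its neighbours only through a sum. To recover the number of
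neighbours in each class from this sum, we want the features of the classes to
be linearly independent. \citet{morris} and \citet{bravo} arrange such
independence by choosing the weights of each layer. In \eqref{eq:flow} there is
nothing to choose once the flow has started.

Our approach is to make the input values large. A linear relation that holds
for all inputs must hold for large ones, where the reaction dominates and the
coupling is a small perturbation. It must also survive analytic continuation to
complex time, where each particle has its own blow-up point. We show that a
suitable loop around the blow-up points of two groups $B$ and $C$ moves each
node $i\in B$ by an amount proportional to $(M\one_C)_i$. Repeating the loop
therefore splits $B$ exactly as colour refinement does. For the Euler solver the
role of the blow-up points is played by the degrees of the features as
polynomials in the input.

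\section{Allen-Cahn Message Passing}

\paragraph{Network architecture}
Given real symmetric edge weights $w_{ij}$, put
$(Lx)_i=\sum_{j\in\mathcal N_i}w_{ij}(x_j-x_i)$. Positive weights attract and
negative weights repel. One channel of ACMP is
\begin{equation}\label{eq:acmp}
 \dot x_i=\alpha\,(Lx)_i+\delta\,x_i(1-x_i^2),\qquad x_i(0)=a_{\ell(i)},
\end{equation}
with $\alpha\neq0$ and $\delta>0$. This is \eqref{eq:flow} with $M=\alpha L$,
and $\Pi$ does not depend on $\alpha$. The network runs several such channels up
to a time $T$ and passes the result to a classifier.

\paragraph{ACMP-GCN}
This model has $w_{ij}=(\hat d_i\hat d_j)^{-1/2}-\beta$ with
$\hat d_i=1+|\mathcal N_i|$. Suppose that the label of a node includes its
degree and that no edge weight is zero. Then $\Pi_r$ \emph{is exactly the $r$-th
round of the WL test}. Indeed, if $i\in B$ and $C\ne B$ are cells of $\Pi_r$,
then $(L\one_C)_i$ is $|\mathcal N_i\cap C|$ times a nonzero number that depends
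only on $B$ and $C$. The remaining quantities $(L\one_B)_i$ and
$|\mathcal N_i\cap B|$ are determined by the others, because $L\one=0$ and the
degree is known. Without degrees in the labels our results still describe ACMP
exactly, but $\Pi$ may be coarser than the WL partition. For instance, a
constant input stays constant across nodes.

\paragraph{Neural ODE solver}
The Euler solver with step size $h$ turns \eqref{eq:flow} into the layers
\begin{equation}\label{eq:euler}
 x_i^{(k+1)}=x_i^{(k)}+h\,f\bigl(x_i^{(k)}\bigr)+h\,\bigl(Mx^{(k)}\bigr)_i,
 \qquad x_i^{(0)}=a_{\ell(i)} .
\end{equation}
By induction, $x^{(k)}$ is constant on the cells of $\Pi_k$.

\paragraph{Channel mixer}
\citet{acmp} also allow matrix-valued edge weights. We use weights
$w_{ij}\mathbf A$ with one symmetric positive definite matrix $\mathbf A$, so
that the vector feature $\mathbf x_i$ obeys
\begin{equation}\label{eq:mixed}
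 \dot{\mathbf x}_i=\mathbf A\sum_{j\in\mathcal N_i}w_{ij}(\mathbf x_j-\mathbf x_i)
 +\bm\delta\odot\mathbf x_i\odot(1-\mathbf x_i\odot\mathbf x_i).
\end{equation}
Here $\odot$ is the entrywise product, $\bm\delta$ has positive entries, and
$\mathbf x_i(0)$ depends only on $\ell(i)$. A diagonal $\mathbf A$ gives
independent channels of the form \eqref{eq:acmp}.

In both \eqref{eq:acmp} and \eqref{eq:mixed}, the largest absolute value $m$ of
a coordinate satisfies $\dot m\le Cm-\delta_{\min}m^3$ almost everywhere.
Solutions therefore exist and are bounded for all $t\ge0$.

\section{Expressive Power}

Our main result says that the equalities inside colour classes are the only
linear relations among the trajectories. All proofs are in the appendix.

\begin{thm}\label{thm:flow}
Let $f$ be any real polynomial of degree at least two, $M$ any real $N\times N$
matrix, and $\ell:\mathcal V\to\Sigma$ any labelling with $\Sigma$ finite. There
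is a nonzero polynomial $Q$ on $\R^\Sigma$ such that, whenever $Q(a)\ne0$, the
trajectories $x_B(t)$, $B\in\Pi$, of \eqref{eq:flow} are linearly independent on
every time interval on which the solution is defined.
\end{thm}

The matrix may be signed and asymmetric. Some inputs must be excluded: in ACMP,
if all $a_\sigma$ are equal then so are all trajectories. Section~\ref{sec:ex}
shows that the theorem fails without the nonlinear term. It has two direct
consequences for ACMP.

\begin{prop}\label{prop:one}
Consider one channel of ACMP-GCN with any $\alpha\ne0$, $\delta>0$ and $\beta$.
Let $\Sigma$ be countable and draw the $a_\sigma$ independently from
distributions with densities. Almost surely, for all but countably many $T>0$,
the following hold simultaneously for all finite labelled graphs
$\mathcal G,\mathcal G'$, with colour classes taken in their disjoint union.
\begin{itemize}
\item[(i)] $x_i(T)=x_j(T)$ if and only if $i$ and $j$ are in the same colour
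class.
\item[(ii)] $\sum_{i\in\mathcal G}x_i(T)=\sum_{j\in\mathcal G'}x_j(T)$ if and
only if every colour class has equally many nodes in $\mathcal G$ and in
$\mathcal G'$.
\end{itemize}
\end{prop}

\begin{prop}\label{prop:linear}
Fix a labelled weighted graph and $T>0$. Draw the parameters
$(a,\alpha,\delta)$ of $p$ channels of \eqref{eq:acmp} independently from a
density on $\R^\Sigma\times\R\times(0,\infty)$. Almost surely, every function on
$\mathcal V$ that is constant on colour classes is a linear combination of the
$p$ outputs $x(T)$.
\end{prop}

Thus an untrained ACMP followed by a linear classifier can represent every
labelling that is constant on colour classes. For the discrete network we can
also count the layers. Let $\Delta$ be the largest number of nonzero entries in
a row of $M$. For ACMP this is at most the maximum degree plus one.

\begin{thm}\label{thm:euler}
Suppose that $f$ has degree at least three, or that $f$ has degree two and all
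rows of $M$ have the same sum. Let $h\ne0$ and let $b:\Sigma\to\R$ be injective.
Run \eqref{eq:euler} with $a_\sigma=b_\sigma+\xi$, where $\xi$ is transcendental
over the field generated by $h$, the $b_\sigma$, the coefficients of $f$ and the
entries of $M$. If $i$ and $j$ lie in different cells of $\Pi_r$, then
\[
 x_i^{(k)}\ne x_j^{(k)}\qquad\text{for every }k\ge 6\Delta r .
\]
\end{thm}

The condition excludes only countably many $\xi$. The depth must grow linearly
in $r$, since $x^{(k)}$ is constant on the cells of $\Pi_k$. When $M$ is the
adjacency matrix it must also grow with $\Delta$: for any fixed polynomial
network and any number of layers, \citet{khalife} give two trees of depth two
whose roots are separated by two WL rounds but not by those layers.

\section{Clusters and Dirichlet Energy}

We now let the depth tend to infinity. Let $y:\mathcal V\to\{-1,1\}^d$. We say
that ACMP \emph{forms the clusters} $y$ \emph{with $q$ hidden channels} if the
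following holds for every $\eta\in(0,1)$. There are a system \eqref{eq:mixed}
with $q+d$ channels, an encoder, and a time $T^*$ such that, for every node $i$
and all $t\ge T^*$, each of the last $d$ coordinates of $\mathbf x_i(t)$ is
within $\eta$ of the corresponding coordinate of $y_i$. Every channel of
\eqref{eq:mixed} stays in $\mathcal S_\Pi$, so such a $y$ must be constant on
colour classes.

\begin{thm}\label{thm:limit}
Fix a finite labelled graph with real symmetric weights.
\begin{itemize}
\item[(i)] With one hidden channel, ACMP forms clusters
$y:\mathcal V\to\{-1,1\}^{p-1}$ such that $y_i=y_j$ if and only if $i$ and $j$
are in the same colour class.
\item[(ii)] Suppose that the kernel of $L$ consists of the constant vectors.
With $p$ hidden channels, ACMP forms every $y:\mathcal V\to\{-1,1\}^d$ that is
constant on colour classes.
\end{itemize}
In both cases the off-diagonal entries of $\mathbf A$ can be taken arbitrarily
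small.
\end{thm}

In particular, for all $t\ge T^*$ the Dirichlet energy satisfies
\[
 \mathbf E(\mathbf x(t))
 =\frac1N\sum_{i\in\mathcal V}\sum_{j\in\mathcal N_i}\|\mathbf x_i(t)-\mathbf x_j(t)\|^2
 \ \ge\ \frac{8(1-\eta)^2}{N}\,\#\{\text{edges }ij:\ y_i\ne y_j\}.
\]
Part (i) applies to a disjoint union, and so to any finite collection of graphs.
Part (ii) with $d=1$ gives bi-cluster flocking into any two groups made of
colour classes, homophilic or heterophilic. Its hypothesis holds for ACMP-GCN on
a connected graph for all but finitely many $\beta$, because the determinant of
$L$ on $\one^\perp$ is a polynomial in $\beta$ which is nonzero at $\beta=0$.

\section{Examples}\label{sec:ex}

\paragraph{The Allen-Cahn term is necessary}
Take the $m\times m$ rook's graph: the nodes are pairs $(s,u)$ with
$1\le s,u\le m$, and two nodes are adjacent if they share a coordinate. Label
the nodes by membership in $S=\{u\le s\}$. The graph is strongly regular, so the
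span of $\one$, $\one_S$ and the vector
\[
 |\mathcal N_{(s,u)}\cap S|=m+1+(s-u)-2\,\one_S(s,u)
\]
is invariant under the adjacency matrix. It is then also invariant under the
operator $L$ of ACMP-GCN. If $\delta=0$, every channel stays in this span,
whatever the width, the depth, the mixer and $\beta$. The features depend only
on $s-u$, which is the first WL round, and take at most $2m-1$ values.

In the second round a node sees the values of $s-u$ at its neighbours. Together
with two copies of its own value, these form two intervals of $m$ integers with
right endpoints $s-1$ and $m-u$. The largest and smallest values determine the
unordered pair $\{s-1,m-u\}$. So there are at least $m(m+1)/2$ WL colours. If
$\delta>0$ and the edge weight is nonzero, one channel separates them all.

\paragraph{An explicit network}
Take ACMP-GCN with $\alpha=\delta=1$, $\beta=0$ and $h=1/10$, and start from
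$x_i^{(0)}=1/\hat d_i-1/\pi$. Every parameter except $\xi=-1/\pi$ is algebraic.
By Theorem~\ref{thm:euler}, on every finite graph, all sufficiently deep layers
of this one network induce exactly the WL partition.

\paragraph{Recognising a graph from one number}
The WL test identifies every tree \citep{immerman} and almost every graph
\citep{babai} up to isomorphism. Take degrees as labels and $\beta=0$ in
Proposition~\ref{prop:one}. Then the single number $\sum_ix_i(T)$ identifies
each of these among all finite graphs.

\section{Related Work}

\paragraph{Expressive power of message passing}
\citet{xu} and \citet{morris} established the WL ceiling and networks that reach
it. \citet{aamand} reduced the size needed with ReLU activations, and
\citet{grohe} asked whether bounded size suffices. For analytic non-polynomial
activations, width one is enough \citep{amir,bravo}; see \citet{kojelis} for
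rational weights. For piecewise polynomial activations and fixed depth the
answer is negative \citep{khalife}. Specially constructed recurrent ReLU
networks can simulate general message passing algorithms \citep{rosenbluth}.
Theorem~\ref{thm:euler} shows that a scalar cubic recurrence, with no
construction at all, already matches the WL test. Linear propagation is known to
be weaker \citep{chen}, and its universality on a fixed graph requires spectral
conditions \citep{wangzhang}, which Proposition~\ref{prop:linear} does not need.
We know of no earlier proof that a graph neural ODE with a prescribed polynomial
reaction reaches the ceiling.

\paragraph{Synchrony in network dynamics}
Equitable partitions describe the synchrony patterns that are invariant for all
vector fields compatible with a network \citep{gst}. Their form for Laplacian
coupling and for weighted networks is given by \citet{neuberger} and
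\citet{nijholt}. Results on the synchrony of individual solutions
\citep{gst,joly,stewart} assume that the vector field is generic, or that the
pattern persists when the field is perturbed. They do not apply to one given
equation such as Allen-Cahn. In Theorem~\ref{thm:flow} the equation is fixed,
and all linear relations are excluded along with synchrony.

\paragraph{Complex singularities}
\citet{fefferman} used complex singularities to recover a feedforward network
from its output, and \citet{ziglin} used branching in complex time to rule out
first integrals. Our proof is in the same spirit. Its first-order expansion of a
return map is the classical method of Poincar\'e and Melnikov. The new step is
that these return maps carry out colour refinement.

\section{Conclusion}
The double-well force of ACMP raises its expressive power from that of a linear
filter to the full power of message passing. One channel suffices, the signs of
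the forces are irrelevant, and in continuous time any other nonlinear polynomial
does as well. With weak channel mixing, the colour classes become clusters that
persist at infinite depth. We have not proved this last statement for
independent channels, and we do not know whether the factor $\Delta$ in
Theorem~\ref{thm:euler} can be reduced to $\log\Delta$. Numerical precision and
training are outside the scope of these results.

\newpage
\appendix

The appendix has three parts.
\begin{itemize}
\item Appendix~\ref{app:flow} treats the continuous flow and proves
Theorem~\ref{thm:flow} and Propositions~\ref{prop:one} and~\ref{prop:linear}.
\item Appendix~\ref{app:euler} proves Theorem~\ref{thm:euler}. It is independent
of Appendix~\ref{app:flow}.
\item Appendix~\ref{app:limit} deduces Theorem~\ref{thm:limit} from
Theorem~\ref{thm:flow}.
\end{itemize}

\section{The Continuous Model}\label{app:flow}

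\subsection{The system at large features}
Let $\nu=\deg f-1\ge1$. Rescaling time multiplies $f$ and $M$ by a nonzero
constant. This changes neither $\Pi$ nor the linear relations among the
trajectories, so we assume that the leading term of $f$ is $x^{\nu+1}/\nu$.
Write $m_i=\sum_jM_{ij}$ for the row sums. Powers of vectors are taken
entrywise.

For $a\in\R^\Sigma$, let $U(a)\subset\C^N$ be the complex span of the Taylor
coefficients at $t=0$ of the solution of \eqref{eq:flow}. It lies in the
complexification of $\mathcal S_\Pi$. A point is \emph{reachable from} $a$ if it
is a value of the analytic continuation of this solution along some path in the
complex time plane. A linear functional that annihilates $U(a)$ annihilates the
solution near $t=0$, and hence all its continuations. Therefore
\begin{equation}\label{eq:reach}
 \text{every point reachable from $a$ lies in $U(a)$.}
\end{equation}

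We first remove the lower order terms of $f$. The function
$Y(x)=\int_x^\infty ds/f(s)$ is holomorphic near $\infty$, and
$Y(x)=x^{-\nu}(1+O(1/x))$. So $\phi(x)=x\,(x^\nu Y(x))^{-1/\nu}$, with the
principal root, is biholomorphic near $\infty$. It satisfies
\[
 \phi(x)=x+O(1),\qquad \phi'(x)=1+O(x^{-2}),\qquad
 \phi'(x)f(x)=\phi(x)^{\nu+1}/\nu ,
\]
where the last identity comes from differentiating $\phi^{-\nu}=Y$. In the
coordinates $u_i=\phi(x_i)$, equation \eqref{eq:flow} becomes
\begin{equation}\label{eq:u}
 \dot u_i=\frac{u_i^{\nu+1}}{\nu}+(Mu)_i+O(1),
\end{equation}
uniformly when all $|u_j|$ are large and their ratios are bounded. Now put
$u=Rz$, $\varepsilon=R^{-\nu}$ and $t=\varepsilon\tau$ with $R$ large. Then
\begin{equation}\label{eq:z}
 \frac{dz}{d\tau}=\frac{z^{\nu+1}}{\nu}+\varepsilon\bigl(Mz+O(1/R)\bigr),
\end{equation}
uniformly on compact subsets of $(\C\setminus\{0\})^N$. The \emph{uncoupled
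solution} from $\zeta$, obtained for $\varepsilon=0$, is
\begin{equation}\label{eq:free}
 Z_i(\tau;\zeta)=\zeta_i\,(1-\zeta_i^\nu\tau)^{-1/\nu}.
\end{equation}
Its $i$-th coordinate blows up at $\tau=\zeta_i^{-\nu}$.

We call $z\in(\C\setminus\{0\})^N$ a \emph{limit state} if, along some sequence
$R\to+\infty$, there are inputs $a_R$ and points $x_R$ reachable from $a_R$ with
$x_R/R\to z$. Equivalently, $\phi(x_R)/R\to z$. We call
$z\in(\C\setminus\{0\})^N$ \emph{regular} if
\[
 z_i^\nu=z_j^\nu\quad\Longrightarrow\quad
 z_i=z_j,\quad \ell(i)=\ell(j),\quad m_i=m_j .
\]
Let $\mathcal P(z)$ be the partition of $\mathcal V$ into the level sets of $z$.
If $z$ is regular and $\zeta$ is close enough to $z$, then $\mathcal P(\zeta)$
refines $\mathcal P(z)$, and $\zeta$ is regular too. Indeed,
$\zeta_i^\nu=\zeta_j^\nu$ forces $z_i^\nu=z_j^\nu$ and so $z_i=z_j$. Then
$\zeta_i/\zeta_j$ is a $\nu$-th root of unity close to $1$, and equals $1$.

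\subsection{Colour refinement in complex time}
The proof of Theorem~\ref{thm:flow} rests on two lemmas.

\begin{lem}\label{lem:start}
There is a regular limit state.
\end{lem}

\begin{proof}
If the row sums depend only on the labels, as in ACMP, take $a_R=Rb$ with
distinct positive $b_\sigma$, and let $x_R$ be the initial point.

In general, choose real $b_\sigma$ such that the number
$c_i=b_{\ell(i)}-\nu m_i/2$ determines the pair $(\ell(i),m_i)$. Fix
$K>2\max_i(|b_{\ell(i)}|+\nu|m_i|)$. By \eqref{eq:u}, the variables
$y_i=u_i^{-\nu}$ satisfy
\[
 \dot y_i=-1-\nu y_i\Bigl(\sum_jM_{ij}\frac{u_j}{u_i}+O(1/|u_i|)\Bigr).
\]
For small $\eta>0$, start from the positive $u_i$ with
$y_i(0)=\eta+\eta^2b_{\ell(i)}$. These values depend only on the labels. Run the
flow in real time while $s=\eta-t$ decreases from $\eta$ to $K\eta^2$. As long
as
\begin{equation}\label{eq:boot}
 |y_j-s|\le K\eta^2/2\quad\text{for all }j,
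\end{equation}
the ratios $u_j/u_i$ are bounded and equal $1+O(\eta^2/s)$. Hence
$\dot y_i=-1-\nu m_is+O(\eta^2+\eta^{1+1/\nu})$, and integration gives
\[
 y_i=s+\eta^2b_{\ell(i)}-\frac{\nu m_i}{2}(\eta^2-s^2)+o(\eta^2),
\]
uniformly in $s$. For small $\eta$ this makes \eqref{eq:boot} strict, so
\eqref{eq:boot} holds on the whole interval. At $s=K\eta^2$ we get
$y_i/\eta^2\to K+c_i>0$ as $\eta\to0$. With $R=\eta^{-2/\nu}$, it follows that
$z_i=(K+c_i)^{-1/\nu}$ is a limit state. It is regular by the choice of $b$.
\end{proof}

\begin{lem}\label{lem:split}
Let $z$ be a regular limit state. Suppose that $B\ne C$ are cells of
$\mathcal P(z)$ and that $M\one_C$ is not constant on $B$. Then there is a
regular limit state with more level sets than $z$.
\end{lem}

\begin{proof}
(a) \emph{The loop.} For each cell $D$ of $\mathcal P(z)$, let $z_D$ be the
value of $z$ on $D$ and put $\tau_D=z_D^{-\nu}$. These points are nonzero, and
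they are distinct because $z$ is regular. Choose $\tau_*$ near the midpoint of
$\tau_B$ and $\tau_C$ so that the segments from $\tau_*$ to $\tau_B$ and to
$\tau_C$ contain no other $\tau_D$. Choose a path from $0$ to $\tau_*$ that
avoids all $\tau_D$. Let $\gamma_B$ be the loop that follows this path and the
segment towards $\tau_B$, goes once around a small circle centred at $\tau_B$,
and returns the same way. Define $\gamma_C$ likewise, and set
\[
 \Gamma=\gamma_C\quad\text{if }\nu=1,\qquad
 \Gamma=\gamma_B\gamma_C\gamma_B^{-1}\gamma_C^{-1}\quad\text{if }\nu\ge2 .
\]
For $\zeta$ in a small closed polydisc $\Omega$ centred at $z$, the points
$\zeta_i^{-\nu}$ stay away from $\Gamma$. The uncoupled solution \eqref{eq:free}
then continues along $\Gamma$ and returns to $\zeta$. For $\nu=1$ this is
because it is single-valued. For $\nu\ge2$ it is because $\Gamma$ has winding
number zero around every point off $\Gamma$.

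(b) \emph{The return map.} These uncoupled solutions stay in a compact subset of
$(\C\setminus\{0\})^N$. By Gronwall's inequality, for large $R$ the solution of
\eqref{eq:z} from any $\zeta\in\Omega$ also continues along $\Gamma$, within
$O(\varepsilon)$ of $Z(\tau;\zeta)$. Along this solution, the $(-\nu)$-th power
of the $i$-th coordinate has derivative
$-1-\nu\varepsilon\bigl(Z_i^{-\nu-1}(MZ)_i+o(1)\bigr)$. We integrate over the
closed loop and take the root close to $\zeta_i$. The endpoint is
\begin{equation}\label{eq:return}
 F_R(\zeta)=\zeta+\varepsilon\,v(\zeta)+o(\varepsilon),\qquad
 v_i(\zeta)=\zeta_i^{\nu+1}\int_\Gamma
 Z_i(\tau;\zeta)^{-\nu-1}\,\bigl(MZ(\tau;\zeta)\bigr)_i\,d\tau ,
\end{equation}
uniformly on $\Omega$ as $R\to\infty$. The field $v$ is holomorphic near
$\Omega$.

(c) \emph{The return map counts neighbours in $C$.} For $\zeta=z$ and $i\in B$,
\[
 v_i(z)=z_B^{\nu+1}\sum_{D\in\mathcal P(z)}(M\one_D)_i\,J_D,\qquad
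 J_D=\int_\Gamma Z_B^{-\nu-1}Z_D\,d\tau .
\]
The integrand of $J_D$ is a nonzero constant times a branch of
$(\tau_B-\tau)^{1+1/\nu}(\tau_D-\tau)^{-1/\nu}$. If $D\ne C$, then $\gamma_C$ is
contractible in $\C\setminus\{\tau_B,\tau_D\}$. So is $\Gamma$, and $J_D=0$.

Next we show that $J_C\ne0$. If $\nu=1$, the integrand has a simple pole at
$\tau_C$, and the claim follows from the residue theorem. If $\nu\ge2$, then
$\Gamma$ is Pochhammer's contour for the points $\tau_B,\tau_C$. Pochhammer's
formula \citep[\S12.43]{ww} says that, for real $\lambda,\mu>-1$,
\[
 \Bigl|\int_\Gamma(\tau_B-\tau)^{\lambda}(\tau_C-\tau)^{\mu}d\tau\Bigr|
 =4\,|\sin\pi\lambda\,\sin\pi\mu|\;|\tau_C-\tau_B|^{\lambda+\mu+1}
 \int_0^1s^\lambda(1-s)^\mu ds .
\]
Here $\lambda=1+1/\nu$ and $\mu=-1/\nu$ are not integers, so $J_C\ne0$. In both
cases
\begin{equation}\label{eq:count}
 v_i(z)=z_B^{\nu+1}J_C\,(M\one_C)_i\qquad(i\in B),
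\end{equation}
and $v(z)$ is not constant on $B$.

(d) \emph{Repeating the loop.} Let $a_R$ and $x_R$ witness that $z$ is a limit
state, and put $\zeta_R=\phi(x_R)/R\to z$. Fix a small $s>0$ and apply $F_R$ to
$\zeta_R$ a total of $\lfloor s/\varepsilon\rfloor$ times. Each step moves the
point by $O(\varepsilon)$, so all iterates stay in $\Omega$. Each iterate
corresponds to a point reachable from $a_R$, obtained by running through the
loop once more. By \eqref{eq:return}, the iteration is Euler's method for
$d\zeta/ds=v(\zeta)$, with step $\varepsilon$ and local error $o(\varepsilon)$.
Since $v$ is Lipschitz on $\Omega$, the last iterate converges as $R\to\infty$
to the solution at time $s$ starting from $z$,
\[
 \zeta(s)=z+s\,v(z)+O(s^2).
\]
So $\zeta(s)$ is a limit state. For small $s$ it is regular and its level sets
refine those of $z$. By \eqref{eq:count} it is not constant on $B$.
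\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
By Lemma~\ref{lem:start}, we can choose a regular limit state $z$ with the
largest number of level sets. By Lemma~\ref{lem:split}, $M\one_C$ is constant on
$B$ for all cells $B\ne C$ of $\mathcal P(z)$. The row sums are constant on $B$,
so $M\one_B$ is constant on $B$ too. Thus $\mathcal P(z)$ is equitable. It
refines $\Pi_0$, and hence it refines $\Pi$. On the other hand, $z$ is constant
on colour classes by \eqref{eq:reach}. Therefore $\mathcal P(z)=\Pi$.

The Taylor coefficients of $Z(\tau;z)$ are nonzero multiples of $z^{1+k\nu}$,
$k\ge0$. The numbers $z_B^\nu$, $B\in\Pi$, are distinct and nonzero, so these
vectors span a space of dimension $p$ by Vandermonde's determinant. Hence there
are small times $\tau_1,\dots,\tau_p$ at which the vectors $Z(\tau_k;z)$ are
linearly independent. Let $a_R,x_R$ witness the limit state $z$. Continue the
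solution from $x_R$ for the times $\varepsilon\tau_k$ and divide by $R$. By
\eqref{eq:reach} this gives $p$ vectors in $U(a_R)$, and by \eqref{eq:z} they
converge to the $Z(\tau_k;z)$. So $\dim U(a_R)=p$ for some large $R$.

Each Taylor coefficient of each $x_B(t)$ is a real polynomial in $a$. We have
shown that some $p\times p$ minor $Q$ of the matrix of these coefficients is
nonzero at $a_R$. If $Q(a)\ne0$, the functions $x_B$ are linearly independent
near $t=0$. By analyticity they are independent on every subinterval of the
interval of existence.
\end{proof}

\subsection{Consequences for ACMP}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
The ``if'' statements hold because $x(t)\in\mathcal S_\Pi$. There are countably
many pairs of finite labelled graphs. Almost surely, $a$ avoids the zero set of
the polynomial $Q$ of each disjoint union. If the combinatorial condition in (i)
or (ii) fails, the difference of the two sides is a nontrivial linear
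combination of the $x_B(T)$. By Theorem~\ref{thm:flow} it is a nonzero real
analytic function of $T>0$, and so has countably many zeros. We exclude the
zeros of all these countably many functions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Suppose the channels drawn so far span a proper subspace of $\mathcal S_\Pi$,
and let $c\in\mathcal S_\Pi$ be a nonzero vector orthogonal to it. The function
$(a,\alpha,\delta)\mapsto c^\top x(T)$ is real analytic on a connected domain.
Its value at $\alpha=\delta=s$ equals $c^\top x(sT)$ for the system with
$\alpha=\delta=1$. By Theorem~\ref{thm:flow} it is not identically zero, so its
zero set has measure zero. Hence each new channel almost surely raises the
dimension by one until it reaches $p$.
\end{proof}

\section{The Euler Solver}\label{app:euler}

Let $n=\deg f$ and $g(x)=x+hf(x)$, and let $\gamma$ be the leading coefficient
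of $g$. We treat $\xi$ as an indeterminate. Then $x_i^{(k)}$ is a polynomial in
$\xi$ with coefficients in the field named in Theorem~\ref{thm:euler}. Two such
polynomials agree at a transcendental number only if they are equal. By
induction, all $x_i^{(k)}$ with the same $k$ have degree $n^k$ and the same
leading coefficient. Let $\mathcal Q_k$ be the partition of $\mathcal V$ by
equality of these polynomials, so that $\mathcal Q_0=\Pi_0$.

We work in the ring $\mathcal O=\R[[1/\xi]]$ of formal power series, and write
$\val$ for the order of vanishing in $1/\xi$. Each ratio $x_j^{(k)}/x_i^{(k)}$
lies in $\mathcal O$ and has constant term $1$. The polynomial
$x_j^{(k+1)}-\gamma\,(x_j^{(k)})^n$ has degree at most $(n-1)n^k$. Therefore
\begin{equation}\label{eq:power}
 \frac{x_j^{(k+1)}}{x_i^{(k+1)}}\equiv
 \Bigl(\frac{x_j^{(k)}}{x_i^{(k)}}\Bigr)^{n}\pmod{\xi^{-n^k}} .
\end{equation}

\begin{lem}\label{lem:persist}
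If $x_i^{(s)}\ne x_j^{(s)}$, then
$\val\bigl(x_j^{(k)}/x_i^{(k)}-1\bigr)\le n^s$ for all $k\ge s$. In particular,
$\mathcal Q_{k+1}$ refines $\mathcal Q_k$.
\end{lem}

\begin{proof}
Suppose $x_j^{(k)}-x_i^{(k)}$ has degree $e\ge0$. The two polynomials have the
same leading term, so $g(x_j^{(k)})-g(x_i^{(k)})$ has degree $(n-1)n^k+e$. The
coupling term $(Mx^{(k)})_j-(Mx^{(k)})_i$ has degree at most $n^k$, and less
than $n^k$ if the row sums agree. Under either hypothesis of the theorem, its
degree is less than $(n-1)n^k+e$. Hence $x_j^{(k+1)}-x_i^{(k+1)}$ has degree
$(n-1)n^k+e$. The valuation in the statement is thus $n^k-e$ at both layers $k$
and $k+1$. At layer $s$ it is at most $n^s$.
\end{proof}

\begin{lem}\label{lem:sum}
Let $c\in\R^N$ have $q$ nonzero entries, and suppose that its sum over some cell
of $\mathcal Q_{k_0}$ is nonzero. Then $c^\top x^{(k)}\ne0$ for some $k$ with
$k_0\le k\le k_0+3q-3$.
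\end{lem}

\begin{proof}
(a) \emph{Choice of a layer.} Let $S$ be the support of $c$. When a cell with
nonzero $c$-sum splits, one of its parts has nonzero $c$-sum. So there is a node
$i$ whose cell in $\mathcal Q_k$ has nonzero $c$-sum for every $k\ge k_0$. For
$j\in S$, let $s_j$ be the first $k\ge k_0$ with $x_j^{(k)}\ne x_i^{(k)}$, or
$\infty$ if there is none. Put
\[
 \rho_k=\sum_{j\in S:\ s_j\le k}n^{s_j-k}.
\]
At most $q-1$ of the $s_j$ are finite, because the cell of $i$ always meets $S$.
Summing geometric series gives $\sum_{k\ge k_0}\rho_k\le2(q-1)$. Hence
$\rho_{k_1}<1$ for some $k_1$ with $k_0\le k_1\le k_0+2q-2$.

(b) \emph{A functional of small valuation.} Put $H=n^{k_1}$ and
$y_j=x_j^{(k_1)}/x_i^{(k_1)}$, and define an $\mathcal O$-linear map
\[
 \Lambda:\mathcal O[Y]\to\mathcal O,\qquad \Lambda(P)=\sum_{j\in S}c_jP(y_j).
\]
Let $P_0=\prod_{j\in S:\ s_j\le k_1}(Y-y_j)$. Then $P_0(y_j)=0$ if
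$s_j\le k_1$, and $y_j=1$ otherwise. So $\Lambda(P_0)$ is $P_0(1)$ times the
$c$-sum of the cell of $i$ in $\mathcal Q_{k_1}$, which is a nonzero real
number. By Lemma~\ref{lem:persist},
\begin{equation}\label{eq:smallval}
 \val\Lambda(P_0)\le\sum_{j\in S:\ s_j\le k_1}n^{s_j}=\rho_{k_1}H<H .
\end{equation}

(c) \emph{The next $q$ layers.} Suppose that $c^\top x^{(k_1+l)}=0$ for
$l=0,\dots,q-1$. Dividing by $x_i^{(k_1+l)}$ and using \eqref{eq:power}
repeatedly, we get
\[
 \Lambda\bigl(Y^{n^l}\bigr)\equiv0\pmod{\xi^{-H}},\qquad l=0,\dots,q-1 .
\]
The map $\Lambda$ factors through
$\mathcal O[Y]/\bigl(\prod_{j\in S}(Y-y_j)\bigr)$. This is a free
$\mathcal O$-module with basis $(Y-1)^e$, $0\le e<q$. Modulo $1/\xi$, the
product is $(Y-1)^q$, and the coordinates of $Y^{n^l}$ in this basis are
$\binom{n^l}{e}$. The determinant of the matrix
$\bigl(\binom{n^l}{e}\bigr)_{0\le l,e<q}$ is a nonzero multiple of the
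Vandermonde determinant of $1,n,\dots,n^{q-1}$. So the coordinate matrix is
invertible over $\mathcal O$, and the $Y^{n^l}$ also form a basis. Hence
$\Lambda(P)\equiv0\pmod{\xi^{-H}}$ for every $P$, contradicting
\eqref{eq:smallval}. Since $k_1+q-1\le k_0+3q-3$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euler}]
By Lemma~\ref{lem:persist}, it is enough to show that $\mathcal Q_{6\Delta r}$
refines $\Pi_r$. This holds for $r=0$. Assume it for $r$ and put
$k_0=6\Delta r$. Nodes in different cells of $\Pi_r$ stay separated, so let
$i,j$ lie in one cell of $\Pi_r$ but in different cells of $\Pi_{r+1}$. Let $c$
be the difference of rows $i$ and $j$ of $M$. It has at most $2\Delta$ nonzero
entries. Its sum over some cell of $\Pi_r$ is nonzero, and hence so is its sum
over some cell of $\mathcal Q_{k_0}$. By Lemma~\ref{lem:sum},
$(Mx^{(k)})_i\ne(Mx^{(k)})_j$ for some $k\le k_0+6\Delta-3$. By
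\eqref{eq:euler}, the features of $i$ and $j$ cannot agree at both layers $k$
and $k+1$. By Lemma~\ref{lem:persist} they differ at layer $k_0+6\Delta$.
\end{proof}

\section{The Model with Channel Mixer}\label{app:limit}

The idea is to start the output channels near the top of the barrier between the
two wells. A weak signal from the hidden channels then decides which well each
node falls into.

\begin{lem}\label{lem:latch}
Let $u^1,\dots,u^q$ be solutions of \eqref{eq:acmp}, with positive parameters
$(\alpha_l,\delta_l)$. Let $\kappa\in\R^{d\times q}$, and let
$b^1,\dots,b^d\in\R^N$ be constant on the cells of $\Pi_0$. Suppose that the
vectors
\[
 g^k=b^k+\sum_{l=1}^q\kappa_{kl}\int_0^\infty e^{-t}Lu^l(t)\,dt,
 \qquad k=1,\dots,d,
\]
have no zero entries. Then ACMP forms the clusters
$y_i=(\sgn g_i^1,\dots,\sgn g_i^d)$ with $q$ hidden channels, and the
off-diagonal entries of $\mathbf A$ can be arbitrarily small.
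\end{lem}

\begin{proof}
For small $\gamma>0$, take
\[
 \mathbf A=\begin{pmatrix}\operatorname{diag}(\alpha_l)&\gamma\kappa^\top\\
 \gamma\kappa&\gamma I\end{pmatrix},\qquad
 \bm\delta=(\delta_1,\dots,\delta_q,1,\dots,1).
\]
The Schur complement of the first block is $\gamma I-O(\gamma^2)$, so
$\mathbf A$ is positive definite. Start the hidden channels at $u^l(0)$ and the
output channels at $v^k(0)=\gamma b^k$. The estimate following
\eqref{eq:mixed} bounds all channels for all $t\ge0$, uniformly in $\gamma\le1$.
So there is $C>0$, independent of $\gamma$, such that every output coordinate
$v=v_i^k$ satisfies
\begin{equation}\label{eq:scalar}
 |\dot v-v(1-v^2)|\le C\gamma\qquad\text{for all }t\ge0 .
\end{equation}

Written in terms of the hidden channels and $v^k/\gamma$, the system depends
polynomially on $\gamma$. Hence, as $\gamma\to0$, the hidden channels converge to
the $u^l$, and
\[
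 \frac{v^k(t)}{\gamma}\ \longrightarrow\
 e^{t}\Bigl(b^k+\sum_l\kappa_{kl}\int_0^te^{-s}Lu^l(s)\,ds\Bigr),
\]
uniformly on bounded time intervals. The bracket tends to $g^k$ as $t\to\infty$.
So there is $T_0$ such that $\sgn(g_i^k)\,v_i^k(T_0)>4C\gamma$ for all $i,k$ and
all small $\gamma$.

By symmetry, assume $g_i^k>0$. For small $\gamma$ we have $v(1-v^2)\ge2C\gamma$
on $[4C\gamma,1-\eta]$ and $v(1-v^2)\le-2C\gamma$ on $[1+\eta,\infty)$. By
\eqref{eq:scalar}, $v$ enters $[1-\eta,1+\eta]$ in finite time and never leaves.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Theorem~\ref{thm:flow}, there is a solution $u$ of \eqref{eq:acmp} with
$\alpha=\delta=1$ whose class trajectories are linearly independent. It is
bounded, so its Laplace transform $\hat u(s)=\int_0^\infty e^{-st}u(t)\,dt$ is
analytic for $s>0$. The function $u(t/s)$ solves \eqref{eq:acmp} with
$\alpha=\delta=1/s$, and
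\[
 \int_0^\infty e^{-t}Lu(t/s)\,dt=s\,L\hat u(s).
\]

(i) Let $i,j$ have the same label but lie in different colour classes. Then
$(Lu)_i$ and $(Lu)_j$ are different functions. Otherwise $u_i$ and $u_j$ would
solve the same scalar initial value problem and would coincide. The Laplace
transform is injective, so $(L\hat u(s))_i\ne(L\hat u(s))_j$ outside a discrete
set of $s$. Choose $s$ that works for all such pairs. Then choose $b$, constant
on the cells of $\Pi_0$, so that $g=b+sL\hat u(s)$ also separates nodes with
different labels. The level sets of $g$ are the colour classes. Let
$\theta_1,\dots,\theta_{p-1}$ lie strictly between its consecutive values. Apply
Lemma~\ref{lem:latch} with the single hidden channel $u(t/s)$, with
$\kappa_{k1}=1$ and with $b^k=b-\theta_k\one$.

(ii) By injectivity of the Laplace transform, the vectors $\hat u(s)$, $s>0$,
span $\mathcal S_\Pi$. Choose $s_1,\dots,s_p$ that give a basis, and take the
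hidden channels $u(t/s_l)$. Then each $g^k$ in Lemma~\ref{lem:latch} can be any
vector in $\R\one+L\mathcal S_\Pi$. The operator $L$ is symmetric, preserves
$\mathcal S_\Pi$ and has kernel $\R\one$, so this space is all of
$\mathcal S_\Pi$. Take $g^k$ to be the $k$-th coordinate of $y$.
\end{proof}

\end{document}
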